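\documentclass[journal,a4paper,oneside,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Error}{\mathrm{Error}}
\newcommand{\av}[1]{\langle{#1}\rangle}
\newcommand{\fin}{\hfill$\blacksquare$}
\allowdisplaybreaks

\title{Hash Property of a Single Sparse Matrix and\\
Fixed-rate Universal Encoding of\\ Superexponentially Many Sources}
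\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many sources one sparse matrix can compress.
The encoder is a fixed binary matrix with $n$ columns and at most $\tau n$ ones.
The decoder knows the source and has unlimited computing power.
Consider classes of at most $n^{\sigma\tau n}$ sources with arbitrary memory,
each of which is concentrated on $2^{hn}$ words and has exponentially small
pairwise error probability for every shift of linear weight.
For $\tau\to\infty$ and $\tau=n^{o(1)}$, we prove that the optimal rate for
the worst such class is $\min\{1,h+\sigma\}$.
The condition on pairwise errors can be dropped if the decoder may output a
subexponential list, and a matching theorem holds for additive noise channels.
The proof shows that a collision bound of the type required by the hash
property holds for one sparse matrix and superexponentially many sets at once.
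As an application, a matrix with $O(n)$ ones comes within any fixed gap of the
entropy rate simultaneously for all $n!$ reorderings of a stationary ergodic
binary source whose bits are uniformly biased toward zero given the past.
\end{abstract}

\section{Introduction}

Muramatsu and Miyake \cite{HASH} isolated a bound on collision probabilities,
called the hash property, that ensembles of sparse matrices share with the
ensemble of all matrices.
In \cite{UNIV} they used it to construct fixed-rate universal codes from
matrices with $O(n\log n)$ non-zero entries, which extends Csisz\'ar's theorem
\cite{CSI82} on linear codes.
For stationary memoryless sources, sparsity thus costs nothing in rate.
The same is true for one given source with arbitrary memory \cite{M14}.

However, the hash property concerns an average over the ensemble, whereas a
universal code is one matrix that serves a whole class.
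The difference is small for memoryless sources, which have only polynomially
many types.
It is large when the dependence structure of the source is unknown.
There are $n!$ orders in which a Markov chain may be presented to the encoder,
and there are $n^{\Theta(n)}$ graphical models of bounded degree.
A random matrix with $\tau n$ ones misses a given half of the coordinates with
probability $2^{-\Theta(\tau n)}$, so a plain union bound stops at
$2^{O(\tau n)}$ sources.
On the other hand, such a matrix is described by about $\tau n\log n$ bits,
so a large enough class contains a source designed against each matrix.

We find the exact trade-off.
Let $\cP$ be a class of sources, each concentrated on $2^{hn}$ words.
Suppose that $\tau\to\infty$ and $\tau=n^{o(1)}$, which includes the density
used in \cite{UNIV}.
For the worst class of a given size, the optimal rate of a matrix with $\tau n$
ones is asymptotically
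\begin{equation}
 \min\left\{1,\ h+\frac{\log|\cP|}{\tau n\log n}\right\}.
 \label{eq:main}
\end{equation}
The redundancy is the description length of the class divided by that of the
matrix.
This holds for ordinary decoding if every shift of linear weight has
exponentially small pairwise error probability.
It holds without that condition for subexponential lists
(Corollary~\ref{cor:rate}).
The direct part also applies to a large constant $\tau$, and then covers
$n^{O(n)}$ sources (Corollary~\ref{cor:bounded}).
Section~\ref{sec:channel} gives the counterpart for additive noise channels.
It should be noted that only the matrix is universal here.
The decoder must be told the source, as the class of the $2^n$ point masses
already shows.
No claim is made about the complexity of decoding.

For dense matrices, large classes can be handled by counting affinely
independent tuples, as in Zyablov and Pinsker \cite{ZP}.
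The closest result that we know for sparse matrices is due to Mosheiff, Resch,
Ron-Zewi, Silas, and Wootters \cite{MRRSW}; see also \cite{Silas}.
They show that a $t$-dimensional subspace of linear distance lies in a random
low-density parity-check code with nearly the same probability as in a random
linear code, provided that the row weight is a large multiple of $t$.
This gives short lists, but it stays within the limit of $2^{O(\tau n)}$
sources mentioned above.
Formula (\ref{eq:main}) gains a factor $\log n$ in that exponent and gives the
exact constant.
Codes for very general noise are also constructed in
\cite{Cher}, \cite{GS}, and \cite{BZ}.
They use a random choice of the code or a randomized encoder, whereas the
encoder here is a deterministic linear map.

The proof borrows three devices.
They are the density-restoring partition of G\"o\"os, Pitassi, and Watson
\cite{GPW}, the removal of correlations by revealing a few coordinates
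\cite{Mon}\cite{RT}, and the second moment estimate for a spread set planted in
a random set (see \cite{MNSZ}).
The way in which they are combined is related to the sampling argument of Katz
and Trevisan \cite{KT}.
The forms that we need are proved in full.

\section{Definitions and Notations}

Logarithms have base $2$, $[n]\equiv\{1,\ldots,n\}$, and
$|\xi|^+\equiv\max\{\xi,0\}$.
The symbols $H$, $I$, and $D$ denote entropy, mutual information, and
divergence, and $H_2$ is the binary entropy function.
The Hamming weight of $\xx$ is $\wt(\xx)$, and $\xx_F$ is its restriction to
$F\subset[n]$.

All matrices are over $\F$.
For a matrix $A$ with $n$ columns, let
\[
 \C_A(\cc)\equiv\{\xx\in\F^n: A\xx=\cc\},
\]
and let $d(A)$ be the least weight of a non-zero member of $\C_A(\zero)$.
We call $A$ an {\em $(R,\tau)$-matrix} if it has at most $Rn$ rows and at most
$\tau n$ ones.

A {\em source} is an arbitrary distribution $\mu$ of a pair $(X,Y)$ on
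$\F^n\times\Y$, where $\Y$ is finite.
The variable $Y$ is side information at the decoder and may be constant.
We define
\begin{align*}
 G_\mu(\xx|y)&\equiv|\{\xx':\mu(\xx',y)\geq\mu(\xx,y)\}|
 \\
 \pi_\mu(\delta)&\equiv\max_{\zz:\wt(\zz)\geq\delta n}
 \Pr[\mu(X+\zz,Y)\geq\mu(X,Y)].
\end{align*}
The first quantity is the rank of $\xx$ in order of likelihood.
It satisfies $G_\mu(\xx|y)\leq1/\mu(\xx|y)$, and for each $y$ at most $L$ words
have $G_\mu(\xx|y)\leq L$.
The second is the largest pairwise error probability of a shift of weight at
least $\delta n$.

\section{$(h,\ell)$-hash Property}

In this section, we introduce a version of the hash property that refers to
one matrix.

\begin{df}
 A matrix $A$ has the {\em $(h,\ell)$-hash property} for a set $T\subset\F^n$ if
 \begin{equation}
  |T\cap\C_A(\cc)|\leq2^{-hn}|T|+2^{\ell}
  \quad\text{for all}\ \cc.
  \tag{H}
  \label{eq:hash}
 \end{equation}
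 It has this property for a family $\T$ if it has it for every $T\in\T$.
 \fin
\end{df}

The first term of (\ref{eq:hash}) is the average load of a hash function with
$hn$ output bits.
We consider two ensembles.

\noindent{\bf Example 1:}
Let $A$ be uniform on all matrices with $\lfloor Rn\rfloor$ rows, let $\ell$ be
an integer, and let $|T|\leq2^{hn}$.
A coset that violates (\ref{eq:hash}) contains $\ell+1$ affinely independent
points of $T$.
This has probability at most $2^{hn(\ell+1)-\lfloor Rn\rfloor\ell}$.
Hence, for every $R>h$, one matrix serves $2^{o(n^2)}$ such sets with
$\ell=o(n)$.
\fin

\noindent{\bf Example 2:}
Let $0<15\varepsilon<\rho<1$ and $m\equiv\lfloor\rho n\rfloor$, and let $k$ be
odd.
Fix an $(\varepsilon,3)$-matrix $A_0$ with $d(A_0)\geq\delta n$, where
$\delta=\delta(\varepsilon)$ is given by Lemma~\ref{lem:gallager} in the
Appendix.
A matrix is generated as follows.
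\begin{enumerate}
 \item Choose tuples $\ba_j=(a_{j1},\ldots,a_{jk})\in[n]^k$, $j\in[m]$,
       independently and uniformly.
 \item For each $j$, append to $A_0$ the row that computes
       $x_{a_{j1}}+\cdots+x_{a_{jk}}$.
\end{enumerate}
We use the letter $A$ both for the array $(\ba_1,\ldots,\ba_m)$ and for the
resulting matrix, and we denote the distribution of the array by $p_A$.
\fin

The following two theorems are the main results.

\begin{thm}
 \label{thm:hash}
 Let $h,\sigma\geq0$ and $h+\sigma<R<1$.
 There are positive constants $\delta,\gamma,\tau_0$, depending only on
 $(R,h,\sigma)$, with the following property.
 If
 \begin{equation}
  \tau_0\leq\tau\leq\ell^{\gamma},\qquad \ell\leq n,
  \label{eq:range}
 \end{equation}
 then for every family $\T$ of subsets of $\F^n$ satisfying
 \[
  \log|\T|\leq\sigma\tau n\log\ell,
 \]
 there is an $(R,\tau)$-matrix $A$ with $d(A)\geq\delta n$ that has the
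 $(h,\ell)$-hash property for $\T$.
 With parameters that do not depend on $\T$, the ensemble of Example 2 gives
 such a matrix with probability at least $1-2^{2-n}$.
 \fin
\end{thm}

\begin{thm}
 \label{thm:converse}
 Let $0<h<1$, $\sigma>0$, and $R<\min\{1,h+\sigma\}$.
 There is $\theta\in(0,h/2)$ with the following property.
 For all sufficiently large $n$ and every $\tau\geq1$, there is a family $\T$
 of subspaces of dimension $\lfloor hn\rfloor$ such that
 $\log|\T|\leq\sigma\tau n\log n$ and every $(R,\tau)$-matrix $A$ satisfies
 \[
  \dim[T\cap\C_A(\zero)]\geq\theta n
  \quad\text{for some}\ T\in\T.
 \]
 \fin
\end{thm}

\begin{rem}
 Let $\tau=O(\log n)$.
 By Example 1, a dense matrix of any rate $R>h$ satisfies (\ref{eq:hash}) with
 $\ell=o(n)$ for the family of Theorem~\ref{thm:converse}.
 Thus sparse and dense ensembles, which both have the hash property of
 \cite{HASH}, need different rates for large classes.
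 \fin
\end{rem}

Theorem~\ref{thm:hash} follows from three lemmas on the ensemble of Example 2.
In these lemmas $\rho$ and $\varepsilon$ are fixed, $k$ is odd and exceeds a
constant $k_0(\rho,\varepsilon)$, and
\begin{equation}
 k^{14/\varepsilon}\leq\ell\leq n.
 \label{eq:kl}
\end{equation}

The first lemma removes, once and for all, the matrices that obstruct the union
bound.
Fix $\eta\in(0,1/8)$ with $H_2(4\eta)\leq\varepsilon$, and let
$t\equiv\lceil\varepsilon^{-2}\log(2k+2)\rceil$.
Let $M$ be an $n\times t$ matrix with rows $\uu_1,\ldots,\uu_n$, and let
$\ba\in[n]^k$.
A non-empty set $J\subset[k]$ is {\em light} if
\[
 \wt\Big(\sum_{v\in J}\uu_{a_v}\Big)\leq\eta t.
\]
The tuple $\ba$ is {\em exceptional} for $M$ if there are more than
$(1-\rho+6\varepsilon)k$ pairwise disjoint light sets.
Let $\G$ be the set of arrays $A$ such that, for every $M$ of rank $t$ with
$AM=0$, at most $\varepsilon n$ of $\ba_1,\ldots,\ba_m$ are exceptional for $M$.

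\begin{lem}
 \label{lem:good}
 $p_A(\G)\geq1-2^{1-n}$.
 \fin
\end{lem}

The second lemma says that a random tuple of large entropy splits into many
pieces whose parities are almost uncorrelated once a few coordinates are
revealed.
For a tuple $\ba$, a vector $X$, and $J\subset[k]$, let
\[
 \chi_J\equiv(-1)^{\sum_{v\in J}X_{a_v}}.
\]

\begin{lem}
 \label{lem:split}
 There is a random set $F\subset[n]$ with $E|F|\leq\ell/k$, whose distribution
 depends only on $(n,k,\ell)$, such that the following holds.
 For every distribution $Q$ on $[n]^k$, we can assign to each $\ba$ in its
 support a number $r\geq0$ and disjoint non-empty sets
 $J_1,\ldots,J_r\subset[k]$, called the {\em pieces} of $\ba$, so that
 \begin{equation}
  E_Q[k-r]\log\ell\leq k\log n-H(Q)+14k\log k.
  \label{eq:pieces}
 \end{equation}
 Furthermore, let $X$ be any random vector in $\F^n$ such that $X$, $F$, and
 $\ba\sim Q$ are independent, and let
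 $\av{\cdot}\equiv E[\,\cdot\,|\ba,F,X_F]$. Then
 \begin{equation}
  E\,\Big|\,|\av{\chi_{[k]}}|-\prod_{b=1}^r|\av{\chi_{J_b}}|\,\Big|^+
  \leq\sqrt{2/k}.
  \label{eq:product}
 \end{equation}
 \fin
\end{lem}

The third lemma is the superexponential estimate to which the union bound is
applied.

\begin{lem}
 \label{lem:ld}
 For every $T\subset\F^n$ and $h\geq0$,
 \[
  p_A\left(\{A\in\G: \text{(\ref{eq:hash}) fails for}\ T\}\right)
  \leq\ell^{-(\rho-h-15\varepsilon)mk}.
 \]
 \fin
\end{lem}

\section{Fixed-rate Lossless Universal Source Coding}

In this section, one matrix $A$ is used for a whole class $\cP$ of sources.
The encoder and the decoder for $\mu\in\cP$ are
\begin{align*}
 \varphi(\xx)&\equiv A\xx
 \\
 g_{A,\mu}(\cc,y)&\equiv\arg\max_{\xx'\in\C_A(\cc)}\mu(\xx',y),
\end{align*}
where ties are broken arbitrarily.
The error probability is
\[
 \Error_\mu(A)\equiv\Pr[g_{A,\mu}(AX,Y)\neq X].
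\]
We also consider the list decoder that outputs
\begin{equation}
 \{\xx'\in\C_A(\cc):G_\mu(\xx'|y)\leq2^{hn}\}.
 \label{eq:list}
\end{equation}
This list misses $X$ with probability $\Pr[G_\mu(X|Y)>2^{hn}]$.

\begin{thm}
 \label{thm:source}
 Let $h,\sigma\geq0$ and $h+\sigma<R<1$.
 There are positive constants $\delta,\gamma,\tau_0$, depending only on
 $(R,h,\sigma)$, such that the following holds under (\ref{eq:range}).
 For every class $\cP$ with $\log|\cP|\leq\sigma\tau n\log\ell$, there is an
 $(R,\tau)$-matrix $A$ such that
 \begin{equation}
  \Error_\mu(A)\leq
  E\left[\min\{1,2^{-hn}G_\mu(X|Y)\}\right]+2^{\ell}\pi_\mu(\delta)
  \label{eq:error}
 \end{equation}
 for all $\mu\in\cP$.
 If the sources have a common alphabet $\Y$ and
 $\log(|\cP||\Y|)\leq\sigma\tau n\log\ell$, then $A$ can be chosen so that, in
 addition, every list (\ref{eq:list}) has at most $2^\ell+1$ members.
 \fin
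\end{thm}

\begin{rem}
 The first term of (\ref{eq:error}) is the random-coding union bound for a
 dense matrix with $hn$ rows.
 A term like the second one cannot be avoided.
 Indeed, there are fewer than $2^n$ sources that are uniform on a pair
 $\{\zero,\zz\}$, and every matrix of rate less than $1$ fails for one of them.
 \fin
\end{rem}

The next theorem shows that the loss $\sigma$ is necessary even when the second
term is negligible, and even when lists are allowed.

\begin{thm}
 \label{thm:source-converse}
 Let $h,\sigma,R,\theta$ be as in Theorem~\ref{thm:converse}.
 For all sufficiently large $n$ and every $\tau\geq1$, there is a class $\cP$
 of sources without side information that has the following properties.
 \begin{enumerate}
  \item $\log|\cP|\leq\sigma\tau n\log n$.
  \item Every $\mu\in\cP$ is uniform on at most $2^{hn}$ words, and
        $\pi_\mu(\delta)\leq4\cdot2^{-\theta n/2}$ for all $\delta\in(0,1]$.
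  \item For every $(R,\tau)$-matrix there is $\mu\in\cP$ for which any decoder
        with list size $L$ succeeds with probability at most
        $2L2^{-\theta n/2}$.\fin
 \end{enumerate}
\end{thm}

Now fix $0<h<1$, $\sigma>0$, and a sequence $\tau_n$ satisfying
\begin{equation}
 \tau_n\to\infty,\qquad\log\tau_n=o(\log n).
 \label{eq:tau}
\end{equation}
We call a sequence of classes $\{\cP_n\}$ {\em admissible} if
\begin{gather}
 \log|\cP_n|\leq\sigma\tau_nn\log n
 \tag{A1}
 \\
 \lim_{n\to\infty}\max_{\mu\in\cP_n}\Pr[G_\mu(X|Y)>2^{hn}]=0
 \tag{A2}
 \\
 \limsup_{n\to\infty}\frac1n\log\max_{\mu\in\cP_n}\pi_\mu(\delta)<0
 \quad\text{for all}\ \delta\in(0,1].
 \tag{A3}
\end{gather}

\begin{cor}
 \label{cor:rate}
 Assume (\ref{eq:tau}).
 Call $R$ achievable if, for every admissible sequence, there are
 $(R,\tau_n)$-matrices $A_n$ with $\max_{\mu\in\cP_n}\Error_\mu(A_n)\to0$.
 The infimum of the achievable rates is
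 \[
  \min\{1,h+\sigma\}.
 \]
 The infimum is the same if (A3) is replaced by $\log|\Y|=O(n)$ and the decoder
 may output a list of $2^{o(n)}$ words.
 \fin
\end{cor}

We next give an application with bounded density.
A source without side information is {\em $p$-biased} if, in some order of the
coordinates, each bit equals $1$ with conditional probability at most $p$ given
the earlier bits.
The order may depend on the source.

\begin{cor}
 \label{cor:bounded}
 Let $0\leq h<R<1$, $0<p<1/2$, and $\kappa>0$.
 There are constants $\tau$ and $c>0$ such that, for all sufficiently large $n$
 and every class $\cP$ of at most $n^{\kappa n}$ $p$-biased sources, some
 $(R,\tau)$-matrix $A$ satisfies
 \[
  \Error_\mu(A)\leq\Pr[\mu(X)<2^{-hn}]+2^{-cn}
  \quad\text{for all}\ \mu\in\cP.
 \]
 \fin
\end{cor}

\begin{rem}
 \label{rem:examples}
 One such class consists of the $n!$ reorderings of a $p$-biased stationary
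 ergodic source.
 If its entropy rate is less than $h$, the bound vanishes by the
 Shannon-McMillan theorem.
 Another consists of all Bayesian networks of bounded in-degree, on all graphs,
 in which the conditional probabilities of a one lie in $[0,p]$ and are given
 to $O(\log n)$ bits.
 With lists of size $2^{\sqrt n}+1$, Theorem~\ref{thm:source} needs no bias.
 It then covers, again with a constant $\tau$, all sources sampled by Boolean
 circuits of fan-in two with a given linear bound on their size.
 \fin
\end{rem}

\section{Fixed-rate Universal Channel Coding}
\label{sec:channel}

In this section, a source $\mu$ describes an additive noise channel.
For an input $\xx\in\F^n$ the receiver observes $(\xx+Z,Y)$, where
$(Z,Y)\sim\mu$ is independent of $\xx$.
The set of codewords is $\C_A(\zero)$, and the decoder is
\[
 \varphi_\mu^{-1}(\xx',y)\equiv\xx'+g_{A,\mu}(A\xx',y).
\]
Since $A(\xx+Z)=AZ$, its error probability is $\Error_\mu(A)$ for every
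codeword.
Hence Theorem~\ref{thm:source} and Corollary~\ref{cor:bounded} give channel
codes of rate at least $1-R$ with the same error bounds.

\begin{thm}
 \label{thm:channel}
 Let $0<h<1$ and $\sigma>0$, and assume (\ref{eq:tau}).
 Consider linear codes that have a parity check matrix with at most $\tau_nn$
 ones, with decoders that know the channel.
 The supremum of the rates at which such codes have uniformly vanishing error
 probability, for every admissible sequence of classes of additive noises, is
 \[
  \max\{0,1-h-\sigma\}.
 \]
 The code may depend on the class but not on its member.
 \fin
\end{thm}

\begin{rem}
 Consider an ergodic Gilbert-Elliott channel whose two crossover probabilities
 are less than $1/2$.
 By Remark~\ref{rem:examples}, there are codes of bounded parity check density,
 within any fixed gap of the capacity, that remain reliable under every
 permutation of their coordinates.
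 The permutation may be chosen after the code is seen, as long as the decoder
 knows it.
 \fin
\end{rem}

\section{Proof of Theorems}

We first prove the three lemmas and then the theorems.

\subsection{Proof of Lemma~\ref{lem:good}}

Given $M$, call an index $i\in[n]$ {\em crowded} if more than
$2^{-\varepsilon t}n$ indices $i'$ satisfy $\wt(\uu_i+\uu_{i'})\leq2\eta t$.
Otherwise call it {\em isolated}.

First, we exclude matrices $M$ with at most $(\rho-4\varepsilon)n$ isolated
indices.
Take a maximal set of crowded rows whose mutual distances exceed $4\eta t$.
The balls of radius $2\eta t$ about these centers are disjoint, so there are at
most $2^{\varepsilon t}$ centers.
Every crowded row is within distance $4\eta t$ of a center.
Given the centers, a crowded row therefore has at most
$2^{\varepsilon t}2^{H_2(4\eta)t}\leq2^{2\varepsilon t}$ possible values.
By specifying the isolated indices, the centers, and then the rows, we see that
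the number of such $M$ is at most
\begin{equation}
 2^n\cdot2^{t2^{\varepsilon t}}\cdot2^{(\rho-4\varepsilon)tn}\cdot2^{2\varepsilon tn}.
 \label{eq:countM}
\end{equation}

Suppose that $M$ has rank $t$ and $A_0M=0$.
Then $\wt(M\zz)\geq\delta n$ for all non-zero $\zz\in\F^t$.
Since $k$ is odd, a uniform tuple $\ba$ satisfies
\[
 \Pr\Big[\sum_{v=1}^k\uu_{a_v}=\zero\Big]
 =2^{-t}\sum_{\zz\in\F^t}\Big(1-\frac{2\wt(M\zz)}n\Big)^k
 \leq2^{-t}+(1-2\delta)^k\leq2^{1-t}
\]
for large $k$.
Thus $AM=0$ has probability at most $2^{-(t-1)m}\leq2^{-\rho tn+t+n}$.
The product of this bound and (\ref{eq:countM}) is
\[
 2^{2n+t(2^{\varepsilon t}+1)-2\varepsilon tn}\leq2^{-n},
\]
where we use $\varepsilon t\geq3$ and $2^{\varepsilon t}+1\leq\varepsilon n$.
The latter inequality comes from (\ref{eq:kl}).

Next, fix any $M$ with more than $(\rho-4\varepsilon)n$ isolated indices.
If a tuple $\ba$ is exceptional for $M$, then one of the following holds.
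\begin{itemize}
 \item More than $(1-\rho+5\varepsilon)k$ of its entries are crowded.
 \item It has $\lceil\varepsilon k\rceil$ disjoint light sets all of whose
       entries are isolated.
\end{itemize}
By Hoeffding's inequality, the first event has probability at most
$e^{-2\varepsilon^2k}$.

For the second event, note that a ball of radius $\eta t$ contains $\uu_i$ for
at most $2^{-\varepsilon t}n$ isolated indices $i$.
By conditioning on all entries of a fixed set $J$ but one, we see that $J$ is
light with isolated entries with probability at most $2^{-\varepsilon t}$.
These events are independent for disjoint sets, and there are at most $(k+1)^k$
choices of the sets.
The second event therefore has probability at most
$(k+1)^k2^{-\varepsilon^2tk}\leq2^{-k}$.

Hence a uniform tuple is exceptional with probability at most
$2^{-\varepsilon^2k}$ for large $k$.
The probability that more than $\varepsilon n$ tuples are exceptional for some
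such $M$ is at most
\[
 2^{tn}\cdot2^m\cdot2^{-\varepsilon^3kn}\leq2^{-n}
\]
for large $k$.
Adding the two estimates proves the lemma.
\fin

\subsection{Proof of Lemma~\ref{lem:split}}

Let
\[
 N\equiv k^3,\qquad q\equiv\frac{\ell}{k^4n},\qquad K\equiv\frac{k^{12}n}{\ell},
\]
so that $k^2/(qK)=N^{-2}$.
Let $F_1,\ldots,F_N$ be independent subsets of $[n]$, each containing every
index independently with probability $q$.
Let $U$ be independent of them and uniform on $\{0,\ldots,N-1\}$, and define
$F\equiv F_1\cup\cdots\cup F_U$.
Then $E|F|\leq Nqn=\ell/k$.

First, we construct the pieces.
Call a random tuple {\em spread} on a set of positions if its restriction to
any non-empty subset $J$ of them takes each value with probability at most
$K^{-|J|}$.
We use the following {\em closure step} from \cite{GPW}.
Let $\Omega$ be the support of the current conditional distribution of $\ba$.
Choose a maximal, possibly empty, set $J$ of unrevealed positions for which
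some value of $\ba_J$ has probability at least $K^{-|J|}$ given $\Omega$.
Remove from $\Omega$ the part on which $\ba_J$ has this value, and repeat until
$\Omega$ is empty.
The step reveals the part that contains $\ba$, and hence the corresponding $J$
and $\ba_J$.
By maximality, $\ba$ is spread on the remaining positions given that part.

Let $p_1,p_2,\ldots$ be the probabilities of the parts in their order of
removal, and let $w_i\equiv\sum_{i'\geq i}p_{i'}$.
Then $p_i\geq K^{-|J|}w_i$, where $J$ is the set belonging to the $i$-th part.
The entropy revealed by the step is therefore at most
\begin{equation}
 E|J|\log K+\sum_ip_i\log\frac1{w_i}
 \leq E|J|\log K+\int_0^1\log\frac1w\,dw
 =E|J|\log K+\log e.
 \label{eq:closure}
\end{equation}

We expose $\ba$ in stages.
Stage $0$ is a closure step.
Stage $b\geq1$ reveals the entry at the first unrevealed position and then
performs a closure step.
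Let $J_b$ be the set of positions revealed in stage $b$, and let $r$ be the
first stage after which all positions are revealed.
There are at most $k+1$ closure steps, and together they reveal $k-r$
positions.
From the chain rule and (\ref{eq:closure}), we have
\[
 H(Q)\leq E[r]\log n+E[k-r]\log K+(k+1)\log e.
\]
Since $\log(n/K)=\log\ell-12\log k$ and $(k+1)\log e\leq2k\log k$, this gives
(\ref{eq:pieces}).

Next, we prove (\ref{eq:product}).
Fix $b$ and condition on a history of stages $0,\ldots,b$ after which some
positions remain.
Then $f\equiv\chi_{J_b}$ is a fixed function of $X$.
Let $S\subset[n]$ be the set of entries of $\ba$ at the remaining positions,
and let $g\equiv\prod_{b'>b}\chi_{J_{b'}}$.
Given $\ba$, the function $g$ depends only on $X_S$.

We show that planting $S$ hardly changes the distribution of $F_1$.
The density of $F_1\cup S$ with respect to $F_1$, at a set $V$, is
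$E_S[q^{-|S|}1(S\subset V)]$.
Its second moment is $E[q^{-|S\cap S'|}]$, where $S'$ is an independent copy of
$S$.
Since $|S'|\leq k$ and $\ba$ is spread, we have
\[
 E[q^{-|S\cap S'|}]
 \leq\sum_Jq^{-|J|}\Pr[a_v\in S'\ \text{for all}\ v\in J]
 \leq\Big(1+\frac k{qK}\Big)^k\leq e^{1/N^2},
\]
where $J$ runs over the sets of remaining positions.
Hence the variational distance between $F_1\cup S$ and $F_1$ is at most
$\frac12(e^{1/N^2}-1)^{1/2}\leq1/N$.

For $V\subset[n]$, let $\Phi(V)\equiv E[(E[f|X_V])^2]$.
This function is increasing in $V$ and takes values in $[0,1]$.
We have
\begin{align*}
 E[\Phi(F\cup S)-\Phi(F)]
 &\leq E[\Phi(F\cup F_{U+1}\cup S)-\Phi(F)]
 \\
 &\leq E[\Phi(F\cup F_{U+1})-\Phi(F)]+\frac1N
 \\
 &\leq\frac2N,
\end{align*}
where the second inequality comes from the bound on the variational distance
and the last one holds because the sum over the values of $U$ telescopes.
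Furthermore,
\[
 \av{fg}-\av f\av g
 =\big\langle\big(E[f|\ba,F,X_{F\cup S}]-\av f\big)g\big\rangle.
\]
Since $|g|=1$, the Cauchy-Schwarz inequality gives
\begin{equation}
 E|\av{fg}-\av f\av g|
 \leq\big(E[\Phi(F\cup S)-\Phi(F)]\big)^{1/2}\leq\sqrt{2/N}.
 \label{eq:cov}
\end{equation}

Finally, we split off the factors of $\chi_{[k]}=\prod_{b=0}^r\chi_{J_b}$ one
at a time.
This shows that $|\av{\chi_{[k]}}|$ exceeds $\prod_{b=1}^r|\av{\chi_{J_b}}|$ by
at most the sum over $b<r$ of the absolute covariances in (\ref{eq:cov}).
Since $r\leq k$, the expectation of this sum is at most
$k\sqrt{2/N}=\sqrt{2/k}$.
\fin

\subsection{Proof of Lemma~\ref{lem:ld}}

We may assume that $h<\rho-15\varepsilon$.
Below, $o(1)$ denotes a quantity that vanishes as $k\to\infty$, uniformly in
$n$, $\ell$, $h$, and $T$.

Fix $\bs\in\F^m$.
Let $\B$ be the set of $A\in\G$ for which (\ref{eq:hash}) fails on a coset
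whose last $m$ syndrome bits are $\bs$.
Assume that $\B$ is non-empty and write $p_A(\B)=2^{-\Delta}$.
There are $2^m\leq\ell^{\varepsilon mk}$ values of $\bs$, so it is enough to
prove that
\begin{equation}
 \Delta\geq(\rho-h-14\varepsilon)mk\log\ell.
 \label{eq:goal}
\end{equation}

For each $A\in\B$, choose one such coset and let $\Lambda_A$ be its
intersection with $T$.
From now on, $A$ is uniform on $\B$, $X$ is uniform on $\Lambda_A$ given $A$,
and the set $F$ of Lemma~\ref{lem:split} is independent of $(A,X)$.
Let $P$ denote this joint distribution and $E$ its expectation.
Let $\ba_{<j}\equiv(\ba_1,\ldots,\ba_{j-1})$ and
$I_j\equiv I(X;\ba_j|\ba_{<j})$.
Since $|\Lambda_A|>2^{-hn}|T|$, we have
\begin{equation}
 \sum_{j=1}^mI_j=H(X)-H(X|A)\leq hn.
 \label{eq:info}
\end{equation}
The idea is as follows.
By (\ref{eq:info}), about $m-hn$ rows have a parity that can be guessed without
using the fact that $X$ satisfies them.
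Such a row can have only few pieces, and rows with few pieces make $\Delta$
large.

{\em Step 1: Rows with few pieces.}
Let $Q_j$ be the conditional distribution of $\ba_j$ given $\ba_{<j}$.
Apply Lemma~\ref{lem:split} to $Q_j$, and let $r_j$ be the number of pieces of
$\ba_j$.
Call row $j$ {\em rich} if $r_j\geq(1-\rho+7\varepsilon)k$, and {\em poor}
otherwise.
Since $H(A)=mk\log n-\Delta$, summing (\ref{eq:pieces}) over $j$ and using
(\ref{eq:kl}) gives
\begin{equation}
 (\rho-7\varepsilon)k\,E[\#\text{poor rows}]
 \leq\sum_{j=1}^mE[k-r_j]
 \leq\frac{\Delta}{\log\ell}+\varepsilon mk.
 \label{eq:poor}
\end{equation}

{\em Step 2: Predictable rows.}
Let $P_j$ be the distribution of $(\ba_{<j},X,F,\ba_j)$ obtained from $P$ by
redrawing $\ba_j$ from $Q_j$, independently of $(X,F)$ given $\ba_{<j}$.
On these variables we have $D(P\|P_j)=I_j$.
Let $\av\cdot_j$ be the conditional expectation under $P_j$ given
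$(\ba_{<j},\ba_j,F,X_F)$.
It is a function of these four variables, and we use the same function under
$P$.

For each piece $J$ of $\ba_j$, we predict $\chi_J$ by the sign of
$\av{\chi_J}_j$, taking $+1$ in case of a tie.
Let $N_j$ be the number of pieces of $\ba_j$ for which the prediction is wrong.
Then
\[
 \av{N_j}_j=\sum_J\frac{1-|\av{\chi_J}_j|}2.
\]
Call row $j$ {\em predictable} if $\av{N_j}_j\leq\ln(1/\varepsilon)$.
If it is not predictable, then
\begin{equation}
 \prod_J|\av{\chi_J}_j|\leq e^{-2\av{N_j}_j}\leq\varepsilon.
 \label{eq:small}
\end{equation}

Define
\[
 w_j\equiv
 \begin{cases}
  1,&\text{if row $j$ is predictable}\\
  1+(-1)^{s_j}\chi_{[k]},&\text{otherwise},
 \end{cases}
\]
where $\chi_{[k]}$ refers to $\ba_j$.
Under $P$, we always have $\chi_{[k]}=(-1)^{s_j}$, so $\log w_j$ is the
indicator that row $j$ is not predictable.
Under $P_j$, the variables $X$, $F$, and $\ba_j$ are independent given
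$\ba_{<j}$.
Hence (\ref{eq:product}) and (\ref{eq:small}) give
\[
 E_{P_j}[w_j]\leq1+\varepsilon+\sqrt{2/k}\leq1+2\varepsilon.
\]
From Lemma~\ref{lem:change}, we have
$I_j\geq P(\text{row $j$ is not predictable})-3\varepsilon$.
Together with (\ref{eq:info}), this yields
\begin{equation}
 E[\#\text{predictable rows}]\geq m-hn-3\varepsilon n.
 \label{eq:pred}
\end{equation}

We also need the predictions to be accurate under $P$.
Let $\mathcal{E}_j$ be the event that row $j$ is predictable and $N_j>\sqrt k$.
By Markov's inequality, $P_j(\mathcal{E}_j)\leq\ln(1/\varepsilon)/\sqrt k$.
We have
\begin{align}
 E\Big[\sum_{j:\,\text{predictable}}N_j\Big]
 &\leq m\sqrt k+k\sum_{j=1}^mP(\mathcal{E}_j)
 \notag\\
 &\leq m\sqrt k+\frac{k\sum_{j}(I_j+1)}{\log[\sqrt k/\ln(1/\varepsilon)]}
 \notag\\
 &\leq o(1)kn,
 \label{eq:wrong}
\end{align}
where the second inequality comes from Lemma~\ref{lem:change} and the last one
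comes from (\ref{eq:info}).

{\em Step 3: Few rows are both rich and predictable.}
Given $(A,F,X_F)$, the vector $X$ is uniform on
$\Lambda'\equiv\{\xx\in\Lambda_A:\xx_F=X_F\}$.
Draw $X^{(1)},\ldots,X^{(2t)}$ independently and uniformly from $\Lambda'$.
Let $M$ be the matrix whose $i$-th column is $X^{(2i-1)}+X^{(2i)}$.
Then $AM=0$.

The $i$-th column lies in the span of the earlier ones with conditional
probability at most $2^{i-1}/|\Lambda'|$.
Since $|\Lambda_A|>2^\ell$, we have
$E[\,1/|\Lambda'|\mid A,F]\leq2^{|F|-\ell}$.
Hence
\[
 \Pr[\mathrm{rank}\,M<t]
 \leq\Pr[|F|>\ell/2]+2^{t-\ell/2}
 \leq\frac2k+2^{t-\ell/2}=o(1).
\]

The pieces, the predictions, and the set of predictable rows are functions of
$(A,F,X_F)$, so they are the same for all $2t$ samples.
Each sample satisfies (\ref{eq:wrong}).
Let $J$ be a piece of $\ba_j$.
If the $i$-th bit of $\sum_{v\in J}\uu_{a_{jv}}$ is $1$, then the prediction
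for $J$ is wrong for $X^{(2i-1)}$ or for $X^{(2i)}$.
A piece that is not light thus accounts for more than $\eta t$ wrong
predictions.
The expected number of non-light pieces in predictable rows is therefore at
most
\[
 \frac{2t\cdot o(1)kn}{\eta t}=o(1)kn.
\]

On the other hand, suppose that $M$ has rank $t$.
Since $A\in\G$, at most $\varepsilon n$ rows are exceptional.
Every rich row that is not exceptional has at least $\varepsilon k$ non-light
pieces.
It follows that
\begin{equation}
 E[\#\text{rich and predictable rows}]
 \leq\varepsilon n+m\Pr[\mathrm{rank}\,M<t]+\frac{o(1)kn}{\varepsilon k}
 \leq2\varepsilon n
 \label{eq:both}
\end{equation}
for large $k$.

From (\ref{eq:pred}) and (\ref{eq:both}), the expected number of poor rows is
at least $(\rho-h-6\varepsilon)n$.
Then (\ref{eq:poor}) gives
\[
 \frac\Delta{\log\ell}+\varepsilon mk
 \geq(\rho-7\varepsilon)(\rho-h-6\varepsilon)kn
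 \geq(\rho-h-13\varepsilon)\rho kn
 \geq(\rho-h-13\varepsilon)mk,
\]
which is (\ref{eq:goal}).
\fin

\subsection{Proof of Theorem~\ref{thm:hash}}

Let $\varepsilon\equiv(R-h-\sigma)/20$, $\rho\equiv R-\varepsilon$, and
$\gamma\equiv\varepsilon/28$.
Let $k$ be the largest odd integer with $mk\leq(\tau-3)n$.
Every matrix of Example 2 is then an $(R,\tau)$-matrix with $d(A)\geq\delta n$.
If $\tau_0$ is large enough, we have $k_0<k\leq\tau^2$ and
\[
 mk\geq(\tau-5)n\geq(1-\varepsilon)\tau n.
\]
In particular, (\ref{eq:range}) implies (\ref{eq:kl}).
We also have
\[
 (\rho-h-15\varepsilon)mk=(\sigma+4\varepsilon)mk\geq(\sigma+3\varepsilon)\tau n.
\]
From Lemmas~\ref{lem:good} and \ref{lem:ld}, the probability that
(\ref{eq:hash}) fails for some $T\in\T$ is at most
\[
 2^{1-n}+|\T|\ell^{-(\sigma+3\varepsilon)\tau n}
 \leq2^{1-n}+\ell^{-3\varepsilon\tau n}\leq2^{2-n}.
\]
\fin

\subsection{Proof of Theorem~\ref{thm:converse}}

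By increasing $R$, we may assume that $R>h$.
Choose $0<\theta<\min\{h/2,1-R\}$ and $\sigma'$ so that
\begin{equation}
 \frac{(R+\theta)(R+\theta-h)}R<\sigma'<\sigma.
 \label{eq:theta}
\end{equation}
Let $\T$ consist of all subspaces of dimension $\lfloor hn\rfloor$ of the form
\[
 \{\xx:B\xx=\zero,\ x_i=0\ \text{for all}\ i\in V\},
\]
where $V\subset[n]$ and $B$ has at most $\sigma'\tau n$ ones.
We can list the ones of $B$ row by row, giving for each its column and one bit
that marks the end of a row.
Hence $|\T|\leq2^{n+1}(2n)^{\sigma'\tau n}\leq n^{\sigma\tau n}$ for large $n$.

Let $A$ be an $(R,\tau)$-matrix, and let
\[
 m\equiv\lfloor Rn\rfloor,\qquad
 d\equiv\lceil\theta n\rceil,\qquad
 u\equiv m+d-\lfloor hn\rfloor.
\]
For large $n$ we have $m+d\leq n$ and $0<u\leq m$.
Let $\Psi$ index the $m+d$ columns of $A$ of least weight.
They contain at most $\tau(m+d)$ ones.
Restrict the rows of $A$ to $\Psi$ and choose from them a basis of their span.
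Extend it by unit vectors to $m$ linearly independent vectors in $\F^\Psi$.

Give each basis row a cost equal to its weight, and each added unit vector the
cost $0$.
By (\ref{eq:theta}), the $u$ cheapest of the $m$ vectors have total cost at
most
\[
 \frac um\tau(m+d)\leq\sigma'\tau n
\]
for large $n$.
Let $T$ be the space of words supported on $\Psi$ that are orthogonal to these
$u$ vectors.
It has dimension $\lfloor hn\rfloor$, and it belongs to $\T$ because the unit
vectors can be absorbed into $V$.
The words supported on $\Psi$ that are orthogonal to all $m$ vectors form a
$d$-dimensional subspace of $T\cap\C_A(\zero)$.
\fin

\subsection{Proof of Theorem~\ref{thm:source}}

Fix $\sigma'$ with $\sigma<\sigma'<R-h$, and take the constants of
Theorem~\ref{thm:hash} for $(R,h,\sigma')$.
For $\mu\in\cP$, define
\[
 w_\mu(\zz)\equiv
 \Pr\left[G_\mu(X|Y)\leq2^{hn},\ \mu(X+\zz,Y)\geq\mu(X,Y)\right]
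\]
if $\wt(\zz)\geq\delta n$, and $w_\mu(\zz)\equiv0$ otherwise.
Then $w_\mu\leq\pi_\mu(\delta)$ and
\begin{equation}
 \sum_{\zz}w_\mu(\zz)\leq E\left[G_\mu(X|Y)\,1(G_\mu(X|Y)\leq2^{hn})\right].
 \label{eq:wsum}
\end{equation}

Let $\T$ consist of the non-empty level sets
$T_{\mu,\lambda}\equiv\{\zz:w_\mu(\zz)>\lambda\}$, of which there are at most
$2^n$ for each $\mu$.
For the second assertion, add the sets $\{\xx:G_\mu(\xx|y)\leq2^{hn}\}$ for all
$\mu$ and $y$.
After increasing $\tau_0$, we have
\[
 \log|\T|\leq\sigma\tau n\log\ell+n+1\leq\sigma'\tau n\log\ell.
\]
Let $A$ be the matrix given by Theorem~\ref{thm:hash}.
The bound on the list size is immediate from (\ref{eq:hash}).
Furthermore, we have
\begin{align*}
 \Error_\mu(A)-\Pr[G_\mu(X|Y)>2^{hn}]
 &\leq\sum_{\zz\in\C_A(\zero)}w_\mu(\zz)
 \\
 &=\int_0^{\pi_\mu(\delta)}|T_{\mu,\lambda}\cap\C_A(\zero)|\,d\lambda
 \\
 &\leq2^{-hn}\sum_{\zz}w_\mu(\zz)+2^\ell\pi_\mu(\delta),
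\end{align*}
where the first inequality comes from the union bound and $d(A)\geq\delta n$,
and the last one comes from (\ref{eq:hash}).
Together with (\ref{eq:wsum}), this gives (\ref{eq:error}).
\fin

\subsection{Proof of Theorem~\ref{thm:source-converse}}

Let $\T$ be the family of Theorem~\ref{thm:converse}, and let
$q\equiv2^{-\theta n/2}$.
For $T\in\T$, form $T'$ by keeping each point of $T$ independently with
probability $q$.
For a non-zero $\zz\in T$, the number $|T'\cap(T'+\zz)|$ is twice a binomial
variable with parameters $|T|/2$ and $q^2$.
For $\zz\notin T$ it is zero.
Since $q^2|T|\geq2^{hn/2-1}$, the Chernoff bound and the union bound show that
we can fix $T'$ with
\[
 |T'|\geq q|T|/2,\qquad
 |T'\cap(T'+\zz)|\leq2q^2|T|\quad\text{for all}\ \zz\neq\zero.
\]
Let $\cP$ consist of the uniform distributions on these sets $T'$.
The first two properties follow.

For a given $A$, take $T$ as in Theorem~\ref{thm:converse}.
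Then $A$ takes at most $2^{-\theta n}|T|=q^2|T|$ values on $T$.
A decoder with list size $L$ thus succeeds on at most $Lq^2|T|\leq2Lq|T'|$
points of $T'$.
\fin

\subsection{Proof of Corollaries~\ref{cor:rate} and \ref{cor:bounded}}

For Corollary~\ref{cor:rate}, let $h+\sigma<R<1$ and choose $h'>h$ and
$\sigma'>\sigma$ with $h'+\sigma'<R$.
For large $n$, Theorem~\ref{thm:source} applies with $(R,h',\sigma')$ and
$\ell\equiv n/\log n$.
The right-hand side of (\ref{eq:error}) is at most
\[
 \Pr[G_\mu(X|Y)>2^{hn}]+2^{-(h'-h)n}+2^{n/\log n}\pi_\mu(\delta),
\]
which vanishes uniformly by (A2) and (A3).
The list version follows from the second assertion of the same theorem.
Rate $1$ is achieved by the identity matrix.
In both versions, the converse is Theorem~\ref{thm:source-converse}.

For Corollary~\ref{cor:bounded}, we start from
\[
 \Pr[\mu(X+\zz)\geq\mu(X)]\leq\sum_{\xx}\sqrt{\mu(\xx)\mu(\xx+\zz)}.
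\]
Factor $\mu$ in the order in which it is $p$-biased, and sum over the bits from
the last to the first.
A coordinate with $z_i=0$ contributes a factor of at most $1$.
A coordinate with $z_i=1$ contributes
$\sqrt{\alpha(1-\beta)}+\sqrt{\beta(1-\alpha)}$ for some $\alpha,\beta\leq p$,
which is at most $2\sqrt{p(1-p)}$.
Hence $\pi_\mu(\delta)\leq[4p(1-p)]^{\delta n/2}$.

Now let $\sigma\equiv(R-h)/3$, and apply Theorem~\ref{thm:source} with
$(R,h+\sigma,\sigma)$, $\ell\equiv\sqrt n$, and
$\tau\equiv\max\{\tau_0,2\kappa/\sigma\}$.
Since $G_\mu\leq1/\mu$, we obtain
\[
 \Error_\mu(A)\leq\Pr[\mu(X)<2^{-hn}]+2^{-\sigma n}
 +2^{\sqrt n}[4p(1-p)]^{\delta n/2}.
\]
\fin

\subsection{Proof of Theorem~\ref{thm:channel}}

The direct part follows from Corollary~\ref{cor:rate} and the construction in
Section~\ref{sec:channel}.
Conversely, consider a code of rate at least $1-R$, where
$R<\min\{1,h+\sigma\}$.
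A basis chosen from the rows of its parity check matrix forms an
$(R,\tau_n)$-matrix $A$.
When the codeword is uniform, the output is uniform on $\C_A(AZ)$ and is
independent of $Z$ given $AZ$.
A channel decoder therefore gives a randomized decoder of $Z$ from $AZ$ with
the same error probability.
For the admissible classes of Theorem~\ref{thm:source-converse}, the largest
error probability tends to one.
\fin

\section{Conclusion}

We introduced a hash property for a single matrix and proved that a random
sparse matrix has it for superexponentially many sets at once.
For $\tau\to\infty$ and $\tau=n^{o(1)}$, and for decoders that know the source,
this gives the exact worst-case rate $\min\{1,h+\sigma\}$ for admissible
classes of $n^{\sigma\tau n}$ sources, together with its counterpart for
additive noise channels.
We have not determined the smallest possible list size.
In particular, it remains open whether a matrix of bounded density can serve
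$n^{O(n)}$ arbitrary sources near their entropy with lists of polynomial size.

\appendix
The proofs use the following two known facts.

\begin{lem}[{\cite[Ch.~2]{Gal}}]
 \label{lem:gallager}
 For every $\varepsilon>0$ there is $\delta\in(0,1/2)$ such that, for all
 sufficiently large $n$, there is an $(\varepsilon,3)$-matrix $A_0$ with
 $d(A_0)\geq\delta n$.
\end{lem}
\begin{IEEEproof}
 Gallager proves that, for every fixed row weight $k_1>3$, there are regular
 parity check matrices of column weight $3$ whose minimum distance is linear in
 the length, for all large lengths divisible by $k_1$.
 Take $k_1>\max\{3,6/\varepsilon\}$ and delete fewer than $k_1$ columns.
\end{IEEEproof}

\begin{lem}
 \label{lem:change}
 Let $P$ and $P'$ be distributions on a finite set with $D(P\|P')<\infty$.
 For every function $w\geq0$ that is positive on the support of $P$, and every
 event $\mathcal{E}$ with $P'(\mathcal{E})\leq\beta$, where $0<\beta<1$,
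 \begin{align*}
  D(P\|P')&\geq E_P[\log w]-\log E_{P'}[w]
  \\
  P(\mathcal{E})&\leq\frac{D(P\|P')+1}{\log(1/\beta)}.
 \end{align*}
\end{lem}
\begin{IEEEproof}
 By Jensen's inequality, $E_P[\log(wP'/P)]\leq\log E_{P'}[w]$, which is the
 first inequality.
 For the second, let $w$ equal $1/\beta$ on $\mathcal{E}$ and $1$ elsewhere.
\end{IEEEproof}

\end{document}
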